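# Note on near-optimal diffusion sequences for a positive matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study the order in which the D-iteration, or equivalently the Gauss–Seidel method, should visit the nodes to solve $X=PX+B$. Here $P$ is any entrywise nonnegative $N\times N$ matrix of spectral radius less than $1$. For $0<\delta\le1$, we construct a periodic sequence whose period costs at most $1+\delta$ sweeps. Its convergence rate is within a factor $O(\delta^{-3}\log^6N)$ of that of the best sequence of sweeps, even if every sweep may use a different ordering. The construction is randomized and takes polynomial time for rational $P$. The extra $\delta$ cannot be removed: on some PageRank matrices of out-degree two, two alternating orderings beat every fixed ordering by a factor $\Omega(N^{1/5})$.

## 1. Introduction

We work with the diffusion operators of Hong and Burnside [8] for the equation
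$$X=PX+B,\qquad P\ge0,\quad \rho(P)<1 .$$
These operators split the matrix-vector product into operations on single nodes. The speed of the resulting D-iteration [7] depends on the sequence of nodes, and the question is how to choose it.

A *sweep* diffuses every node once, in some order. Let $r^*$ be the best exponential rate per sweep that any sequence of sweeps can achieve. Our main result (Theorem 5) is a randomized polynomial-time algorithm that finds a finite sequence $W$, costing at most $1+\delta$ sweeps, whose repetition has a rate per period satisfying
$$r(W)=\Omega\Big(\frac{\delta^2\min(r^*,1)}{\log^4N}\Big)\qquad\text{and}\qquad r(W)=\Omega\Big(\frac{\delta^3\,r^*}{\log^6N}\Big).$$
So one per cent of repeated diffusions is enough to compete, up to logarithms, with all ways of changing the ordering from sweep to sweep. Theorem 6 gives a non-asymptotic version. Theorem 7 shows that without repeated diffusions the loss can be polynomial in $N$.

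The comparison is with sequences of sweeps. It does not cover over-relaxation, or sequences that diffuse some nodes much more often than others. Computing $W$ also costs more than solving one system, although $W$ does not depend on $B$.

For the ordering problem in the symmetric case, one may refer to Varga [12]. For nonsymmetric problems, Greenberg and Vanderbei [5] gave a probabilistic interpretation of Gauss–Seidel and an ordering heuristic. Downwind numbering [3] and alternating sweeps [13] exploit the geometry of particular differential equations. The general bounds for cyclic, random and greedy choices [4, 9] give rates comparable to that of the power iteration. For stationary distributions, [1] poses optimal scheduling as a dynamic program and solves it numerically on a three-block model. We know of no earlier result that guarantees a near-optimal rate on every nonnegative matrix.

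The proof has three parts. An entropy argument compresses an arbitrarily long sequence of sweeps into one function on pairs of nodes (Section 2.2). A set of pairs without short cycles can be turned into a short sequence (Section 2.3). A random local search finds a suitable set of pairs, with the function from the first part serving as its potential (Section 2.4).

## 2. Notation

Throughout the paper:

- $P\in(\mathbb R^+)^{N\times N}$ has spectral radius $\rho(P)<1$, and $N\ge3$;
- $p(i,j)=(P)_{ji}$ is the weight of the arc from $i$ to $j$;
- $I_d$ is the identity, $J_i$ is the projection on the $i$-th coordinate, and $\mathbf 1=(1,\dots,1)^t$;
- $c_i\in\{1,\dots,N\}$ is the cost of diffusing node $i$, for instance $1$, or its out-degree when that is positive;
- costs add over sets and over sequences, and $C=\sum_ic_i$ is the cost of a sweep;
- $|x|$ is the $\ell_1$ norm, and for $v>0$ we put $\sigma_v(x)=\sum_iv_ix_i$ and $|x|_v=\sum_iv_i|x_i|$;
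- logarithms are natural, and $L=\log(N+1)$.

As in [8], $P$ is *$\sigma_v$-decreasing* if $\sigma_v(Px)\le\sigma_v(x)$ for all $x\ge0$.

A *word* is a finite sequence of nodes, and $W^n$ is $W$ repeated $n$ times. We write $\gamma\preceq W$ if $\gamma$ is a subsequence of $W$, not necessarily contiguous. A *path* is a word $\gamma=z_0\dots z_\ell$, $\ell\ge0$, whose weight $p(\gamma)=\prod_sp(z_{s-1},z_s)$ is positive. The total weight of all paths is finite because $\rho(P)<1$.

### 2.1 Diffusion operators and paths

The diffusion operators are $P_i=I_d-J_i+PJ_i$. Along a sequence $i_1,i_2,\dots$, the fluid and the history start from $F_0=B$, $H_0=0$ and evolve by
$$F_n=P_{i_n}F_{n-1},\qquad H_n=H_{n-1}+J_{i_n}F_{n-1}.$$
They satisfy $H_n+F_n=PH_n+B$ [8]. Hence $H_n$ is the Gauss–Seidel iterate for this sequence, and $X-H_n=(I_d-P)^{-1}F_n$.

For a word $W=i_1\dots i_n$, define
$$P_W=P_{i_n}\cdots P_{i_1},\qquad r(W)=-\log\rho(P_W).$$
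The optimal rate per sweep is
$$r^*=\sup\Big\{\tfrac1k\,r(\pi_1\dots\pi_k)\ :\ k\ge1,\ \pi_1,\dots,\pi_k\text{ sweeps}\Big\}.$$

A path is *blocked by $W$* if it is not a subsequence of $W$ but becomes one when its last letter is removed. Let $U(W)$ be the total weight of the paths that are not subsequences of $W$. We start with the usual path expansion of Gauss–Seidel (compare [5]).

**Theorem 1.** *The entry $(P_W)_{ji}$ is the total weight of the paths from $i$ to $j$ that are blocked by $W$. Moreover,*
$$\lim_{n\to\infty}U(W^n)^{1/n}=e^{-r(W)}.\tag{1}$$

*Proof.* The empty word blocks exactly the one-letter paths. The paths blocked by $Wa$ are those blocked by $W$ that do not end at $a$, together with the one-step extensions of those that do. This is the action of $P_a$, so the first claim follows by induction.

A path that is not a subsequence of $W$ has exactly one blocked prefix. Therefore $U(W)=\mathbf 1^t(I_d-P)^{-1}P_W\mathbf 1$, and (1) is Gelfand's formula. ∎

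If the graph of $P$ is acyclic, a topological order has $P_W=0$ and solves the problem exactly. We assume from now on that the graph has a cycle. A path making $k$ turns around it is not a subsequence of $k$ sweeps, or of any word of length $k$. By (1), $r^*$ and all $r(W)$ are then finite. Every path with at most $k$ letters is a subsequence of any $k$ sweeps, so $r^*\ge-\log\rho(P)>0$.

**Remark 1.** For $B=\mathbf 1$, any $k$ sweeps leave a total fluid of at least $e^{-kr^*}$, since the sum of the entries of a nonnegative matrix bounds its spectral radius. Thus choosing the orderings adaptively cannot beat $r^*$. Diffusing only part of the fluid at each step does not help either: for $B\ge0$ this can only decrease $H_n$ [8, Theorem 5].

### 2.2 Fractional orders

A *fractional order* is a function $y$ from ordered pairs of nodes to $[0,1]$ such that
$$y(i_1,i_2)+y(i_2,i_3)+\dots+y(i_k,i_1)\ge1\tag{2}$$
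for all $k\ge1$ and all nodes $i_1,\dots,i_k$. The pairs need not be arcs of $P$. For example, a sweep gives the fractional order that is $0$ when $i$ strictly precedes $j$ and $1$ otherwise.

For $0<\theta<1$ and a path $\gamma=z_0\dots z_\ell$, let $n_\theta(\gamma)$ be the largest $k$ for which there are indices
$$s_1<u_1\le s_2<u_2\le\dots\le s_k<u_k\quad\text{with}\quad y(z_{s_a},z_{u_a})>\theta\ \text{ for all }a.$$
We say that $y$ has *decay $\xi$ at level $\theta$* if the paths with $n_\theta\ge k$ have total weight $O(e^{-\xi k})$. The implied constant may depend on everything except $k$.

The next theorem is the main step. Its bounds do not depend on how many different sweeps are needed to approach $r^*$. Entropy increments are a familiar tool for random walks (see [2]). Here they are applied to the number of sweeps that the rest of a trajectory needs.

**Theorem 2.**

*(a) Some fractional order has decay $\theta^2\min(r^*,1)/(204L)$ at every level $\theta$.*

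*(b) Some fractional order has decay $\theta r^*-2\log N$ at every level $\theta$.*

*Proof.* **Step 1: labels.** Put $\beta=\min(r^*,1)/2$. Choose sweeps with $r(\pi_k\dots\pi_1)>k\beta$, and extend them periodically to $(\pi_t)_{t\ge1}$. Let $W_t=\pi_t\pi_{t-1}\dots\pi_1$, with $W_0$ empty. Write $i<_tj$ if $i$ strictly precedes $j$ in $\pi_t$.

The *label* of a path $\gamma$ is the least $t$ with $\gamma\preceq W_t$. Suppose that $\gamma$ starts at $j$ and has label $t$. Every embedding of $\gamma$ in $W_t$ then puts its first letter in $\pi_t$. So $i\gamma$ has label $t$ if $i<_tj$, and label $t+1$ otherwise.

Define $v_i>0$ and a probability vector $q_i$ on the labels by
$$v_i\,q_i(t)=e^{\beta t}\sum_{\gamma\text{ from }i,\ \text{of label }t}p(\gamma).$$
The numbers $v_i$ are finite, because (1) gives $\sum_te^{\beta t}U(W_t)<\infty$. Put $Q(i,j)=p(i,j)v_j/v_i$. Splitting off the first step of a path gives
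$$q_i=\sum_jQ(i,j)\,q_j-a_i+b_i,\tag{3}$$
where
$$a_i(t)=\sum_{j:\ i\not<_tj}Q(i,j)q_j(t),\qquad b_i(1)=\frac{e^\beta}{v_i},\qquad b_i(t+1)=e^\beta a_i(t).$$
Summing (3) over the labels,
$$\kappa_i:=1-\sum_jQ(i,j)=|b_i|-|a_i|=(e^\beta-1)|a_i|+\frac{e^\beta}{v_i}>\beta|a_i| .$$
In particular, $P$ is $\sigma_v$-decreasing.

Let $Z_0,\dots,Z_{\tau-1}$ be the Markov chain with transitions $Q$, killed at $i$ with probability $\kappa_i>0$. All estimates below hold for every starting node. We have $\mathbb E\tau<\infty$ and $\mathbb E\sum_{s<\tau}\kappa_{Z_s}=1$. Hence
$$\mathbb E\sum_{s<\tau}|a_{Z_s}|\le\frac1\beta,\qquad \mathbb E\sum_{s<\tau}|b_{Z_s}|\le1+\frac1\beta\le\frac2\beta.\tag{4}$$
A path $\gamma$ from $i$ to $j$ is the whole trajectory from $i$ with probability $p(\gamma)v_j\kappa_j/v_i$. So weights and probabilities agree up to positive constants independent of $\gamma$.

**Step 2: the fractional order.** Define
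$$y(i,j)=\min\Big(1,\ \tfrac12|q_i-q_j|+q_j\{t:\ i\not<_tj\}\Big).$$
To check (2), we may assume that no term is truncated. Put $i_{k+1}=i_1$ and fix $t$. Some index $a$ has $i_a\not<_ti_{a+1}$. Going around the cycle from $i_1$ to $i_{a+1}$ and back,
$$q_{i_1}(t)\le q_{i_{a+1}}(t)+\tfrac12\sum_{b=1}^k|q_{i_b}(t)-q_{i_{b+1}}(t)|.$$
Summing over $t$ gives (2).

**Step 3: epochs.** Put $x_s=q_{Z_s}$ for $s<\tau$, and $x_\tau=0$. Let $T_0=0$. Given $T_k<\tau$, set
$$A_{k,u}=\{t:\ Z_{T_k}\dots Z_u\not\preceq\pi_t\},\qquad Y_{k,u}=x_u(A_{k,u})\qquad(T_k\le u<\tau),$$
and $Y_{k,\tau}=0$. Let $T_{k+1}$ be the first $u\in(T_k,\tau)$ at which
$$\text{(i)}\ \ Y_{k,u}>\theta/2\qquad\text{or}\qquad\text{(ii)}\ \ |x_u-x_{T_k}|>\theta/2,$$
and let $T_{k+1}=\tau$ if there is no such $u$. These are stopping times.

If $T_k\le s<u<T_{k+1}$, then $|x_s-x_u|\le\theta$ and $\{t:Z_s\not<_tZ_u\}\subset A_{k,u}$. Thus $y(Z_s,Z_u)\le\theta$. It follows that $n_\theta(Z)$ is at most the number of epochs ended by (i) or (ii). We bound these two numbers by summing conditional expectations up to $\tau$. This is valid because the increments are bounded and $\mathbb E\tau<\infty$.

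*Epochs ended by (i).* Suppose that $T_k\le u<T_{k+1}$, and write $i=Z_u$, $A=A_{k,u}$. By (3), the conditional expectation of $Y_{k,u+1}$ given the past is
$$\sum_jQ(i,j)q_j(A)+a_i(A^c)\ \le\ q_i(A)+|a_i|\ =\ Y_{k,u}+|a_i|.$$
Since $Y_{k,T_k}=0$, (4) gives $\mathbb E\sum_kY_{k,T_{k+1}}\le1/\beta$. So the expected number of these epochs is at most $2/(\theta\beta)$.

*Epochs ended by (ii).* Let $\bar q=\frac1N\sum_iq_i$, and ignore the labels where $\bar q$ vanishes. For $x\in\{0,q_1,\dots,q_N\}$, put
$$\psi_x(t)=\log\Big(1+\frac{x(t)}{\bar q(t)}\Big)\in[0,L],\qquad \Psi(x)=\sum_t\big[(x(t)+\bar q(t))\psi_x(t)-x(t)\big].$$
Then $\Psi\ge0$ and $\Psi(0)=0$. Also
$$\Delta(x',x):=\Psi(x')-\Psi(x)-\langle\psi_x,x'-x\rangle=\sum_t\Big[(x'+\bar q)\log\frac{x'+\bar q}{x+\bar q}-x'+x\Big]\ge0 .$$
When $x$ and $x'$ are probability vectors, this is twice the relative entropy of $(x'+\bar q)/2$ with respect to $(x+\bar q)/2$. Pinsker's inequality then gives $\Delta(x',x)\ge|x'-x|^2/4$.

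Let $T(s)$ be the last $T_k\le s$. Telescoping gives
$$\sum_k\Delta(x_{T_{k+1}},x_{T_k})=-\Psi(x_0)+\sum_{s<\tau}\langle\psi_{x_{T(s)}},\,x_s-x_{s+1}\rangle .$$
By (3), $x_s-x_{s+1}$ has conditional expectation $b_{Z_s}-a_{Z_s}$. By (4), the right side therefore has expectation at most $2L/\beta$. An epoch ended by (ii) contributes at least $\theta^2/16$ to the left side. So the expected number of these epochs is at most $32L/(\theta^2\beta)$.

**Step 4: the tail.** We have proved
$$\mathbb E\,n_\theta(Z)\le M:=\frac{34L}{\theta^2\beta}.$$
Let $m=\lfloor3M\rfloor\ge eM$. Markov's inequality gives $\Pr(n_\theta\ge m)\le1/e$ from every starting node. Apply the strong Markov property at the first $u$ with $n_\theta(Z_0\dots Z_u)\ge m$. By induction, $\Pr(n_\theta\ge km)\le e^{-k}$. So $y$ has decay $1/m\ge\theta^2\beta/(102L)$, which proves (a).

**Step 5: proof of (b).** Keep the same chain. Let $h(i,j)$ be the probability that, started at $i$, it visits $j$ at a positive time. A trajectory containing $i$ at least $n+1$ times is not a subsequence of any $n$ sweeps. By (1), $h(i,i)\le e^{-r^*}$. Now define
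$$y(i,j)=\min\big(1,\ -\log h(i,j)/r^*\big).$$
The strong Markov property gives $h(i_1,i_2)\cdots h(i_k,i_1)\le h(i_1,i_1)$, which implies (2).

From any starting node, the probability of visiting $i$ and later $j$ is at most $h(i,j)$. Hence $\Pr(n_\theta\ge1)\le N^2e^{-\theta r^*}$. As in Step 4, $\Pr(n_\theta\ge k)\le(N^2e^{-\theta r^*})^k$. ∎

### 2.3 Words from graphs without short cycles

Fix $0<\delta\le1$, and put
$$\nu=\lceil2\delta^{-1}\log C\rceil,\qquad R=\nu\lceil\log_2(4\log C)\rceil,\qquad g=2R=O(\delta^{-1}\log N\log\log N).$$
We view a set $D$ of ordered pairs of nodes as a directed graph, in which a loop is a cycle of length $1$. A *$D$-chain* is a word $z_0\dots z_\ell$ with $(z_s,z_u)\in D$ for **all** $s<u$.

The next proof adapts Seymour's ball growing [11]. Duplicating the boundary of a ball, instead of cutting it, is also the idea behind the path covers of Haeupler, Jiang and Saranurak [6].

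**Theorem 3.** *Suppose that $D$ has no directed cycle of length at most $g$. In time polynomial in $N$ and $1/\delta$, one can build a word $W(D)$ of cost at most $(1+\delta)C$ that has every $D$-chain as a subsequence. In particular, $W(D)$ contains every node.*

*Proof.* For each nonempty set $S$ of nodes, we build a word $W_S$ of cost at most $c(S)^{1+1/\nu}$ that contains all $D$-chains with letters in $S$. This suffices, since $C^{1/\nu}\le e^{\delta/2}\le1+\delta$. If $S=\{i\}$, take $W_S=i$, which works because $D$ has no loops.

Otherwise, let $i$ be a cheapest node of $S$, so that $c_i\le c(S)/2$. In the graph induced by $D$ on $S$, the out-ball and the in-ball of radius $R$ around $i$ meet only in $i$. One of them therefore costs at most $\frac34c(S)$. Let $S_0\subset\dots\subset S_R$ be the balls in that direction, and put $\ell_k=\log(c(S)/c(S_k))$.

We have $\ell_0\le\log C$, $\ell_R>1/4$ and $(1+1/\nu)^R\ge4\log C$. So some $k<R$ satisfies $\ell_k\le(1+1/\nu)\ell_{k+1}$, that is,
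$$c(S_{k+1})^{\nu+1}\le c(S_k)^\nu\,c(S).\tag{5}$$
Both $S\setminus S_k$ and $S_{k+1}$ are nonempty proper subsets of $S$.

For out-balls, take $W_S=W_{S\setminus S_k}W_{S_{k+1}}$. A chain stays in $S_{k+1}$ from its first letter in $S_k$ onwards, so it is a subsequence of $W_S$. For in-balls, take $W_S=W_{S_{k+1}}W_{S\setminus S_k}$ and argue with the last letter in $S_k$. In both cases, (5) bounds the cost by
$$(c(S)-c(S_k))\,c(S)^{1/\nu}+c(S_k)\,c(S)^{1/\nu}=c(S)^{1+1/\nu}.$$
The recursion has one leaf for each letter of the output, hence at most $2C$ leaves. ∎

### 2.4 Choice of the sequence

We first need a way to sample the paths that make a given word slow.

Let $W$ contain every node, and put $\rho=\rho(P_W)>0$. Choose an irreducible diagonal block of $P_W$ with spectral radius $\rho$. Let $f$ and $l$ be its right and left Perron vectors, extended by zero, with $\sum_if_il_i=1$. For a path $\gamma$ from $i$ to $j$ that is blocked by $W$, put
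$$\mu_W(\gamma)=f_i\,p(\gamma)\,l_j/\rho .$$
By Theorem 1, $\mu_W$ is a probability distribution. Under it, the first and the last node both have law $(f_il_i)_i$.

**Theorem 4.** *If $y$ has decay $\xi>0$ at level $\theta$, then $\mu_W(n_\theta\ge1)\le r(W)/\xi$.*

*Proof.* Draw a path from $\mu_W$. Then draw further paths from $\mu_W$, each conditioned to start where the previous one ended. Every piece has law $\mu_W$. Gluing $n$ pieces at their common endpoints gives a path $\Gamma$.

The path $\Gamma$ determines the pieces, because no blocked path is a proper prefix of another. If $\Gamma$ goes from $i$ to $j$, its probability is therefore $f_i\,p(\Gamma)\,l_j\,e^{nr(W)}$.

Let $x=\mu_W(n_\theta\ge1)$ and $0<x'<x$. The number of pieces with $n_\theta\ge1$ has mean $xn$ and is at most $n$. So it is at least $x'n$ with probability at least $x-x'$, and in that event $n_\theta(\Gamma)\ge x'n$. Thus
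$$x-x'=O\big(e^{n(r(W)-\xi x')}\big).$$
Letting $n\to\infty$ gives $x'\le r(W)/\xi$, and we let $x'$ increase to $x$. ∎

**Algorithm.** Start with $D=\emptyset$ and perform $8N^2$ rounds. In each round:

- If $D$ has a directed cycle of length at most $g$, choose one and delete from $D$ a uniformly random pair of that cycle.
- Otherwise, build $W=W(D)$ and draw a path $z_0\dots z_\ell$ from $\mu_W$. Insert in $D$ any pair $(z_s,z_u)\notin D$ with $s<u$.

Among the words built, return one with the smallest $\rho(P_W)$.

The pair to be inserted exists: the path is not a subsequence of $W(D)$, so it is not a $D$-chain. The algorithm uses neither $r^*$ nor a fractional order.

**Theorem 5.** *There is an absolute constant $\eta>0$ such that the following holds. For every $P\ge0$ with $\rho(P)<1$ and every $0<\delta\le1$, there is a word $W$ containing every node with*
$$c(W)\le(1+\delta)C,\qquad r(W)\ge\eta\,\max\Big(\frac{\delta^2\min(r^*,1)}{\log^4N},\ \frac{\delta^3\,r^*}{\log^6N}\Big).$$
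*For rational $P$, such a word is found with probability at least $1/2$, in time polynomial in $1/\delta$ and the bit size of $P$.*

*Proof.* The acyclic case was treated in Section 2.1. Put $\theta_0=1/(8g)$ and
$$\lambda=\begin{cases}r^*/2&\text{if }r^*\ge32g\log N,\\ \min(r^*,1)/(204L)&\text{otherwise.}\end{cases}$$
By Theorem 2, some fractional order $y$ has decay $\lambda\theta^2$ at every level $\theta\in[\theta_0,1)$. In the first case this follows from (b), since $\theta r^*-2\log N\ge\theta r^*/2$. In the second case it is (a).

Call a word *good* if $r(W)\ge\lambda\theta_0^2$. In both cases,
$$\lambda\ge\frac{\min(r^*,1)}{204L}\qquad\text{and}\qquad\lambda\ge\frac{r^*}{204L\cdot32g\log N}.$$
Since $g^2L=O(\delta^{-2}\log^4N)$ and $g^3L\log N=O(\delta^{-3}\log^6N)$, a good word has the required rate. It remains to show that the algorithm builds one.

Consider the potential
$$\Phi(D)=\sum_{(i,j)\in D}\Big(y(i,j)-\frac1{2g}\Big).$$
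It starts at $0$ and is never below $-N^2/(2g)$.

In a deletion round, (2) shows that the deleted pair has $\mathbb Ey\ge1/g$. So $\Phi$ decreases by at least $1/(2g)$ in expectation.

In an insertion round whose word is not good, Theorem 4 shows that the inserted pair has
$$\mathbb Ey\le\theta_0+\int_{\theta_0}^1\mu_W(n_\theta\ge1)\,d\theta\le\theta_0+\int_{\theta_0}^1\frac{\theta_0^2}{\theta^2}\,d\theta\le\frac1{4g}.$$
So $\Phi$ decreases by at least $1/(4g)$ in expectation.

Let $T$ be the number of rounds before the first one that builds a good word, with $T=8N^2$ if there is none. Whether a round builds a good word is determined by $D$ at the start of that round. Summing the expected decreases therefore gives $\mathbb ET/(4g)\le N^2/(2g)$. Hence $\mathbb ET\le2N^2$, and the algorithm fails with probability at most $1/4$. This proves existence.

For the running time, $P_W$ is a product of at most $2N^2$ rational matrices, so it has polynomial bit size. Its Perron roots can be compared, and the Perron vectors of its irreducible blocks approximated, in polynomial time.

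To sample $\mu_W$, first draw the endpoints $(i,j)$ with probabilities $f_i(P_W)_{ji}l_j/\rho$. Then draw a term in the expansion of $(P_{i_n}\cdots P_{i_1})_{ji}$ in proportion to its weight, one factor at a time, using the partial products. By the proof of Theorem 1, these terms are the blocked paths. A total variation error of $1/(32N^2)$ per round adds at most $1/4$ to the failure probability. ∎

**Remark 2.** Keeping the best of $k$ runs reduces the failure probability to $2^{-k}$.

### 2.5 Application to a finite number of diffusions

For a nonsymmetric matrix, the asymptotic rate may appear only after a long transient. Adding one node gives a bound that holds from the start.

**Theorem 6.** *Let $P\ge0$ be $\sigma_v$-decreasing with $\rho(P)<1$, and let $0<\delta\le1$. Suppose that there are $K$ sweeps such that $\sigma_v(P_{\pi_1\dots\pi_K}F)\le\frac12\sigma_v(F)$ for all $F\ge0$. Then some word $W$ of cost at most $(1+\delta)C$ satisfies*
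$$|P_W^nB|_v\le2N\exp\Big(-\frac{\eta'\delta^2\,n}{K\log^4N}\Big)\,|B|_v\qquad\text{for all }B\in\mathbb R^N,\ n\ge1,$$
*where $\eta'>0$ is absolute. For rational $P$ and $v$, it is found with probability at least $1/2$ in time polynomial in their size and $1/\delta$, without knowing $K$ or the sweeps.*

*Proof.* A diagonal change of basis reduces to $v=\mathbf 1$. Add a node $0$ of cost $1$, with
$$p(i,0)=1-\sum_{j=1}^Np(i,j),\qquad p(0,i)=\frac1{2N}.$$
Every old node leads to $0$, and a diffusion of $0$ loses half of its fluid. So the enlarged matrix has spectral radius less than $1$.

After $\pi_1\dots\pi_K$, at least half of any nonnegative fluid is at $0$. The word $\pi_1\dots\pi_K0$ therefore multiplies the total fluid by at most $3/4$. This word is a subsequence of $K$ sweeps of the enlarged system. By (1), the optimal rate of that system is at least $\log(4/3)/K$.

Apply Theorem 5 to it with $\delta/2$. We obtain a word $W'$ with $r(W')\ge\eta'\delta^2/(K\log^4N)$. Let $W$ be $W'$ with the letters $0$ removed. Its cost is at most $(1+\delta/2)(C+1)-1\le(1+\delta)C$.

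Put $u_n=\frac1N\mathbf 1^tP_W^n\mathbf 1$. By Theorem 1, this is the probability that the trajectory from a uniform old node, stopped just before it reaches $0$, is not a subsequence of $W^n$. The paths $0\gamma_10\gamma_2\dots0\gamma_k0$ formed from $k$ such trajectories have total weight $(u_n/2)^k$. None of them is a subsequence of $(W')^{nk}$, since otherwise some $\gamma_a$ would fit in one copy of $(W')^n$.

By (1), $u_n\le2e^{-nr(W')}$. Every column sum of $P_W^n$ is at most $Nu_n$, which gives the result. ∎

### 2.6 Application to a PageRank matrix

We now show that the repeated diffusions are necessary.

**Theorem 7.** *Let $m\ge2$ be an integer, $N=3m^5$ and $d=1-m^{-2}$. There is a directed graph on $N$ nodes, with all in-degrees and out-degrees equal to two, whose matrix $P$ with weight $d/2$ on each arc has the following properties:*

- *two alternating sweeps have rate at least $0.015$ per sweep;*
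- *every word in which at most $N/(12m)$ nodes occur more than once has $r(W)\le48/m$.*

*Proof.* The nodes are the pairs $(x,k)$ with $x=(x_1,x_2)\in(\mathbb Z/m^2\mathbb Z)^2$ and height $k\in\{1,\dots,3m\}$. Put
$$w(k)=\begin{cases}(1,-2)&k\le m,\\ (1,1)&m<k\le2m,\\ (-2,1)&k>2m.\end{cases}$$
The node $(x,k)$ has an up arc to $(x+w(k),\min(k+1,3m))$ and a down arc to $(x+w(k),\max(k-1,1))$.

From a node of height $1$, follow $3m$ up arcs and then $3m$ down arcs. This walk is closed because $\sum_kw(k)=0$. Its $m^4$ translates use each arc exactly once. So all in-degrees are two, the uniform law is stationary for the random walk on the graph, and each node lies on at most two of these closed walks.

*Two sweeps.* Let $\pi_1$ sort the nodes by $x_1\in\{0,\dots,m^2-1\}$, and let $\pi_2$ sort them by $x_2$. Run the random walk for $T=\lfloor m^2/8\rfloor$ steps from any node. Its height is the image of a simple random walk on $\mathbb Z$ under a $1$-Lipschitz folding. By Kolmogorov's inequality, the height stays within $m/2$ of its initial value with probability at least $1/2$.

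In that event, either all heights are at most $2m$ or all exceed $m$. In the first case, $x_1$ increases by one at each step and wraps around at most once, so the path is a subsequence of $\pi_1\pi_1$. In the second case, it is a subsequence of $\pi_2\pi_2$. Either way, the prefix of the walk blocked by $(\pi_1\pi_2)^2$ has more than $m^2/8$ steps. By Theorem 1, every column sum of $P_{(\pi_1\pi_2)^2}$ is at most
$$\tfrac12+\tfrac12e^{-1/8}<e^{-0.06}.$$
This proves the first claim.

*Few repetitions.* If $W$ misses a node, then $r(W)=0$, so assume that it contains every node. Call $(i,j)$ a *back arc* if $i$ and $j$ each occur once in $W$ and $j$ does not come after $i$. A path that traverses back arcs $n$ times is not a subsequence of $W^n$.

At most $m^4/4$ nodes are repeated, so at least $m^4/2$ of the closed walks avoid them. Each such walk contains a back arc. The back arcs thus form a fraction at least $1/(12m)$ of all arcs.

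A stationary random walk of $24mn$ steps traverses back arcs at least $2n$ times on average. It therefore does so at least $n$ times with probability at least $1/(24m)$. Hence
$$U(W^n)\ge\frac{N\,d^{24mn}}{24m},$$
and (1) gives $r(W)\le-24m\log d\le48/m$. ∎

**Remark 3.** On this matrix, the power iteration has rate $\Theta(N^{-2/5})$, and Gauss–Seidel with its best fixed ordering has rate $O(N^{-1/5})$. The word of Theorem 5, with $\delta=1/100$, has rate $\Omega(1/\log^4N)$. Taking unit costs and $\delta=1/(12m)$ also shows that the loss in Theorem 5 must grow at least like $1/\delta$.

## 3. Conclusion

We showed that for every nonnegative matrix of spectral radius less than $1$, one period costing barely more than a sweep matches all sequences of sweeps up to a polylogarithmic factor. Such a period can be found in randomized polynomial time, whereas every fixed ordering may be polynomially slower. We leave open the best powers of $\log N$ and $1/\delta$, and whether the period can be computed in nearly linear time.
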